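# Sharp Rates for Conjugate Gradient Methods Damped by the Line Search Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical rate of the conjugate gradient method rests on exact line searches, whereas nonlinear codes use the strong Wolfe conditions with a tolerance $\sigma$. Liu, Ma, and Yin multiplied the Dai–Yuan and Fletcher–Reeves parameters by $1-|r_k|$, where $r_k$ is the relative slope left by the line search. We prove that on every strictly convex quadratic with condition number $\kappa$, both methods reach relative accuracy $\epsilon\le 1/2$ in $O((\sqrt\kappa+\sigma\kappa)\log(1/\epsilon))$ iterations, for all strong Wolfe steps with $\sigma$ bounded away from 1. For $\sigma\le1/3$ and $\kappa\ge9$, this order is attained as $\epsilon\to0$. We then determine, for small $\sigma$, the worst-case order of every parameter $\varphi(r_k)\beta^{\rm DY}$ with $\varphi$ continuous and $\varphi(0)=1$. None has a better order, and the same order is reached exactly when $1-\varphi(r)$ is comparable to $|r|$. If $\varphi$ is differentiable at 0, linear convergence can fail however small the tolerance is. Finally, the upper bound for the two methods holds asymptotically for general functions, along every run that converges to a nondegenerate minimizer with locally Lipschitz Hessian and whose residuals are not summable.

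## 1. Introduction

Conjugate gradient methods are a standard tool for the large-scale problem $\min\{f(x)\mid x\in R^n\}$, where $f$ is smooth with gradient $g$. Writing $g_k=g(x_k)$, they take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1}$$

The step length usually satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |r_k|\le\sigma,\qquad r_k:=\frac{g_{k+1}^Td_k}{-g_k^Td_k}, \tag{2}$$

with $0<\delta<\sigma<1$. We call $r_k$ the *residual* of the line search. Three classical parameters are those of Fletcher–Reeves (FR) [1], conjugate descent (CD) [2], and Dai–Yuan (DY) [3]:

$$\beta_{k+1}^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_{k+1}^{\rm CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k},\qquad \beta_{k+1}^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}.$$

Jiang and Jian [4] used $|r_k|$ as a multiplier in such formulas. Combining the CD parameter with a formula of Jiang, Ma, and Jian [5], Liu, Ma, and Yin [6] obtained two parameters that can be written as

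$$\beta_{k+1}^{\rm LMYCD1}=(1-|r_k|)\beta_{k+1}^{\rm DY},\qquad \beta_{k+1}^{\rm LMYCD2}=(1-|r_k|)\beta_{k+1}^{\rm FR}. \tag{3}$$

They proved sufficient descent and $\liminf\|g_k\|=0$, and reported good numerical performance. The same convergence conclusion holds for the undamped methods [3, 7], so it does not show what the factor $1-|r_k|$ contributes.

The natural test is the rate of convergence. With exact steps on a quadratic of condition number $\kappa$, all these formulas give the linear conjugate gradient method [8]. That method needs $O(\sqrt\kappa)$ iterations per digit, against $O(\kappa)$ for steepest descent. Its behavior is fragile: a wrong initial direction destroys finite termination [9, 10], the FR method can jam [11], and the CD method can fail under (2) [12].

Known positive results for perturbed iterations use restarts with increasingly accurate searches [13], additional vectors [14], or a fallback to Nesterov's method [15]. Finite precision theory [16] needs errors that are small in terms of both $\kappa$ and the number of iterations. The worst-case rates in [17] assume exact searches and are not accelerated. We know of no published bound of order $\sqrt\kappa$ for an unrestarted method (1) that covers all steps satisfying (2) with a tolerance independent of the number of iterations.

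In this paper we prove such a bound for the two methods (3), and we show that the absolute value in (3) is responsible for it. For the comparison we use the family

$$\beta_{k+1}=\varphi(r_k)\beta^{\rm DY}_{k+1},\qquad \varphi \text{ continuous on }(-1,1),\quad \varphi(0)=1, \tag{4}$$

which contains DY ($\varphi=1$), CD ($\varphi=1+r$), and LMYCD1 ($\varphi=1-|r|$). The results are as follows.

(i) On strictly convex quadratics of any dimension, both methods (3) need $O(\sqrt\kappa+\sigma\kappa)$ iterations per digit, with a constant that is uniform for $\sigma$ bounded away from 1 (Theorem 1). This order is sharp for $\sigma\le1/3$ and $\kappa\ge9$ (Theorem 3). Hence the order $\sqrt\kappa$ is guaranteed exactly when $\sigma=O(\kappa^{-1/2})$.

(ii) Let $\ell=\liminf_{r\to0}(1-\varphi(r))/|r|$. If $\ell\le0$, method (4) can lose linear convergence on every strictly convex quadratic with $\kappa>1$, at arbitrarily small tolerances (Theorem 4). If $\ell>0$, then for small $\sigma$ and $\kappa\ge 9$ its worst-case order on quadratics is $\sqrt\kappa+\kappa\max_{|r|\le\sigma}(1-\varphi(r))$ (Theorem 5). So LMYCD1 has the best order in the family.

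(iii) If a run of either method (3) converges to a nondegenerate minimizer with locally Lipschitz Hessian, and $\sum|r_k|=\infty$, then the upper bound in (i) holds asymptotically, with $\kappa$ the condition number at the minimizer (Theorem 2). This can fail for exact searches.

The upper bounds come from two quantities that exact steps conserve on quadratics. Their vanishing in the linear method goes back to [8]. Following such local relations, instead of global orthogonality, is also the idea of Paige's rounding error analysis [18]; a different potential for the linear method is given in [19]. Our key observation is that each quantity is a distance in the plane. A residual $r$ increases this distance by at most $|r|$, and the factor in (3) contracts it by enough to compensate.

Section 2 describes the methods and their descent properties. Section 3 proves the upper bounds, Section 4 proves the lower bounds and the classification, and Section 5 concludes.

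## 2. Methods and Sufficient Descent Properties

We study the following two algorithms. Their step lengths are arbitrary subject to (2).

> **Algorithm 1** ($\varphi$-method; LMYCD1 when $\varphi(r)=1-|r|$).
> **Initialization.** Choose $x_1$ and $0<\delta<\sigma<1$. Set $d_1=-g_1$ and $k=1$.
> **Step 1.** Stop if $g_k=0$.
> **Step 2.** Take any $\alpha_k>0$ satisfying (2), and set $x_{k+1}=x_k+\alpha_kd_k$.
> **Step 3.** Form $d_{k+1}$ from (1) and (4), increase $k$ by one, and return to Step 1.

> **Algorithm 2** (LMYCD2). Proceed as in Algorithm 1, using $\beta_{k+1}^{\rm LMYCD2}$ in Step 3.

### 2.1. Normalized Recurrence

For a descent direction $d_k$, put
$$u_k=\frac{d_k}{-g_k^Td_k},\qquad h_k=-\alpha_kg_k^Td_k,\qquad G_k=\|g_k\|^2,\qquad S_k=\|u_k\|^2.$$
Then $x_{k+1}=x_k+h_ku_k$, $g_k^Tu_k=-1$, and $g_{k+1}^Tu_k=r_k$. If $d_{k+1}$ is also a descent direction, the normalization gives, for some scalar $b_k$,

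$$u_{k+1}=b_ku_k-(1+b_kr_k)\frac{g_{k+1}}{G_{k+1}},\qquad S_{k+1}=b_k^2S_k+\frac{1-b_k^2r_k^2}{G_{k+1}}. \tag{5}$$

**Lemma 1.** *In Algorithm 1, let $d_k$ be a descent direction and $r=r_k$. Then*
$$-g_{k+1}^Td_{k+1}=\frac{1+r-r\varphi(r)}{1+r}\,G_{k+1}.$$
*The fraction is at least $1/2$ if $0<\varphi(r)\le1$. Whenever it is positive, $b_k=b(r)$, where*

$$b(r)=\frac{\varphi(r)}{1+r-r\varphi(r)},\qquad 1-b(r)=\frac{(1+r)(1-\varphi(r))}{1+r-r\varphi(r)}. \tag{6}$$

*For LMYCD1, $(1-\sigma)/2\le b(r)\le1/(1+|r|)$ and $1-b(r)^2\le3|r|$.*

*Proof.* We have $d_{k+1}=-g_{k+1}+\varphi(r)G_{k+1}u_k/(1+r)$. Taking the inner product with $g_{k+1}$ and normalizing gives the general assertions. For LMYCD1, $b(r)$ equals $1/(1+|r|)$ when $r\le0$ and $(1-r)/(1+r^2)$ when $r\ge0$. The remaining bounds follow, using $1-b^2\le2(1-b)$. □

**Lemma 2.** *In Algorithm 2, let $t_k=-g_k^Td_k/G_k$ and $\psi_k=1-|r_k|$. For every $\sigma<1$,*

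$$t_{k+1}=1-\psi_kr_kt_k,\qquad \tfrac23\le t_k\le\tfrac43,\qquad b_k=\psi_kt_k/t_{k+1}. \tag{7}$$

*Proof.* We have $d_{k+1}/G_{k+1}=-g_{k+1}/G_{k+1}+\psi_kt_ku_k$, which gives both identities. Since $t_1=1$ and $\psi_k|r_k|\le1/4$, the bounds follow by induction. □

To treat both algorithms together, we set $t_k=1$ and $\psi_k=b_k$ for Algorithm 1. We call a method *damped with constant $M$* in either of two cases:

- it is Algorithm 1, with $0<\varphi(r)\le1$ and $b(r)\le M/(M+|r|)$ for $|r|\le\sigma$;
- it is Algorithm 2, with $M=8/3$.

By Lemma 1, LMYCD1 is damped with constant 1.

Let $T_k=t_k^2S_k$. For a damped method, (5) and $G_kS_k\ge1$ give

$$T_{k+1}\ge\psi_k^2T_k+\frac{\nu}{G_{k+1}},\qquad T_k\ge\frac{\nu}{G_k}, \tag{8}$$

where $\nu=1-\sigma^2$ for Algorithm 1 and $\nu=1/3$ for Algorithm 2. In the second case we used $t_{k+1}^2(1-b_k^2r_k^2)=2t_{k+1}-1$.

## 3. Convergence Results

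We work under one of the following assumptions.

**(H1)** $f$ is a quadratic with positive definite Hessian $A$ and minimizer $x^*$.

**(H2)** $f$ has a Lipschitz continuous Hessian near a point $x^*$, with $g(x^*)=0$ and $A=\nabla^2f(x^*)$ positive definite. The run is infinite and $x_k\to x^*$.

In both cases, $\mu$ and $L$ are the smallest and largest eigenvalues of $A$, and $\kappa=L/\mu$. We write $z_+=\max\{z,0\}$ and
$$e_k=x_k-x^*,\qquad E_k=2(f(x_k)-f(x^*)),\qquad \rho_k=1-E_{k+1}/E_k.$$

### 3.1. Three Scalar Lemmas

For a pair $(V,v)$ with $V\ge v^2$, define
$$R_\gamma(V,v)=\sqrt{V-\gamma v+\gamma^2/4},\qquad D(V,v)=\left(R_1(V,v)-\tfrac12\right)_+ .$$
The number $R_\gamma$ is the distance between the points $(v,\sqrt{V-v^2})$ and $(\gamma/2,0)$. The triangle inequality therefore gives

$$|R_\gamma-R_{\gamma'}|\le\tfrac12|\gamma-\gamma'|,\qquad \sqrt V\le1+D. \tag{9}$$

**Lemma 3.** *Let $(V,v)$, $(\hat V,\hat v)$, and $(V',v')$ be such pairs. Suppose that, for some $b>0$, $s\in R$, and $\varepsilon\ge0$,*
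$$\hat V-(1+s)\hat v\le V-(1+s)v+\varepsilon,\qquad V'-(1+bs)v'\le b^2\hat V-b(1+bs)\hat v+\varepsilon.$$
*Then $D=D(V,v)$ and $D'=D(V',v')$ satisfy*
$$D'\le b(D+|s|)+(b-1)_++\frac{(b+1/b)\,\varepsilon}{1+2D}.$$

*Proof.* Write $R,\hat R,R'$ for the three distance functions. The hypotheses say that
$$\hat R_{1+s}^2\le R_{1+s}^2+\varepsilon,\qquad (R'_{1+bs})^2\le b^2\hat R_{1/b+s}^2+\varepsilon.$$
Let $y=D+1/2$, and recall that $\sqrt{z^2+\varepsilon}\le z+\varepsilon/(2z)$ for $z>0$. By (9), $R_{1+s}\le y+|s|/2$. Hence
$$b\hat R_{1/b+s}\le b\hat R_{1+s}+\frac{|1-b|}2\le z:=b\left(y+\frac{|s|}2+\frac{\varepsilon}{2y}\right)+\frac{|1-b|}2 .$$
Since $z\ge by$, another use of (9) gives $R'_1\le z+\varepsilon/(2by)+b|s|/2$. Subtracting $1/2$ proves the lemma. □

The next lemma is where the damping is used.

**Lemma 4.** *Consider a damped method with constant $M$. Suppose that nonnegative numbers $D_k$ and $\varepsilon_k$ satisfy*
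$$D_{k+1}\le b_k(D_k+|r_k|)+(b_k-1)_++\varepsilon_k .$$
*Then $W_k=\big(t_kD_k+(t_k-1)_+-M\big)_+$ satisfies $W_{k+1}\le\psi_kW_k+\frac43\varepsilon_k$.*

*Proof.* For Algorithm 1, this follows from $b_k(M+|r_k|)\le M$.

For Algorithm 2, multiply the hypothesis by $t_{k+1}$. By (7),
$$(\psi_kt_k-t_{k+1})_+\le\psi_k(t_k-1)_++(1-t_{k+1})_+,\qquad |1-t_{k+1}|=\psi_k|r_k|t_k.$$
Thus $P_k=t_kD_k+(t_k-1)_+$ satisfies
$$P_{k+1}\le\psi_k(P_k+2t_k|r_k|)+\tfrac43\varepsilon_k\le\psi_k(P_k+M|r_k|)+\tfrac43\varepsilon_k .$$
It remains to note that $\psi_k(1+|r_k|)\le1$. □

**Lemma 5.** *Consider a damped method and $N$ consecutive indices $k=j,\dots,j+N-1$, with $E_{j+N}>0$. Suppose that $E_k-E_{k+1}\ge G_k/\mathcal L$ and $E_kT_k\le\mathcal Z$ for these indices, where $\mathcal L,\mathcal Z>0$. Then, with $\Lambda=\log(E_j/E_{j+N})$,*
$$N^2\le\frac{\mathcal L\mathcal Z}{\nu}\,\Lambda\Big(1+\Lambda+\sum_k(1-\psi_k^2)\Big).$$

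*Proof.* Since $\sum\rho_k\le\Lambda$, the first hypothesis gives $\sum G_k/E_k\le\mathcal L\Lambda$.

Put $Z_k=E_kT_k/\mathcal Z\in(0,1]$. By (8), $\nu E_j/(\mathcal ZG_j)\le Z_j$, and for $j\le k<j+N-1$,
$$\frac{\nu E_{k+1}}{\mathcal ZG_{k+1}}\le Z_{k+1}-\psi_k^2(1-\rho_k)Z_k\le Z_{k+1}-Z_k+(1-\psi_k^2)+\rho_k .$$
Summing gives $\sum E_k/G_k\le(\mathcal Z/\nu)\big(1+\Lambda+\sum(1-\psi_k^2)\big)$. The Cauchy–Schwarz inequality $N^2\le\sum G_k/E_k\cdot\sum E_k/G_k$ completes the proof. □

### 3.2. Quadratic Functions

Define
$$a_k=u_k^TAu_k,\quad X_k=a_kG_k,\quad Y_k=a_kG_{k+1},\quad p_k=-g_k^TAu_k,\quad q_k=g_{k+1}^TAu_k .$$
Under (H1), $h_ka_k=1+r_k$, and so

$$g_{k+1}=g_k+(1+r_k)\frac{Au_k}{a_k},\qquad E_k-E_{k+1}=(1-r_k)h_k=\frac{1-r_k^2}{a_k}. \tag{10}$$

**Lemma 6.** *Under (H1), with $r=r_k$ and $b=b_k$,*

$$Y_k-(1+r)q_k=X_k-(1+r)p_k, \tag{11}$$
$$X_{k+1}-(1+br)p_{k+1}=b^2Y_k-b(1+br)q_k, \tag{12}$$
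$$E_{k+1}S_k+(1-r)e_{k+1}^Tu_k=E_kS_k+(1-r)e_k^Tu_k, \tag{13}$$
$$E_{k+1}S_{k+1}+(1-br)e_{k+1}^Tu_{k+1}=b^2E_{k+1}S_k+b(1-br)e_{k+1}^Tu_k. \tag{14}$$

*Proof.* Let $c=1+br$ and $\lambda=g_{k+1}^TAg_{k+1}/G_{k+1}$. Equations (10) and (5) give

$$\begin{aligned}q_k&=-p_k+(1+r)\frac{\|Au_k\|^2}{a_k},& Y_k&=X_k-2(1+r)p_k+(1+r)^2\frac{\|Au_k\|^2}{a_k},\\ p_{k+1}&=-bq_k+c\lambda,& X_{k+1}&=b^2Y_k-2bcq_k+c^2\lambda.\end{aligned} \tag{15}$$

These imply (11) and (12). Identity (13) follows from $e_{k+1}^Tu_k=e_k^Tu_k+h_kS_k$ and $E_{k+1}=E_k-(1-r)h_k$. Identity (14) follows from (5) and $e_{k+1}^Tg_{k+1}=E_{k+1}$. □

**Theorem 1.** *Suppose that (H1) holds and that the method is damped with constant $M$. If $g_{N+1}\ne0$ and $\Lambda=\log(E_1/E_{N+1})$, then*

$$N^2\le C\kappa\Lambda\Big(1+\Lambda+\sum_{k=1}^N(1-\psi_k^2)\Big), \tag{16}$$

*where $C=(1+M)^4/(1-\sigma^2)^2$ for Algorithm 1 and $C=1200/(1-\sigma^2)$ for Algorithm 2. In particular, LMYCD1 (with $C=16/(1-\sigma^2)^2$) and LMYCD2 satisfy*

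$$N\le\sqrt{C\kappa}\,(1+\Lambda)+3C\bar r_N\kappa\Lambda,\qquad \bar r_N=\frac1N\sum_{k=1}^N|r_k|\le\sigma. \tag{17}$$

*Proof.* We apply Lemma 3 twice, with $\varepsilon=0$.

- *Upper pairs.* Take $s=r_k$ and the pairs $(X_k,p_k)/L$, $(Y_k,q_k)/L$, $(X_{k+1},p_{k+1})/L$. The Cauchy–Schwarz inequality gives $p_k^2\le LX_k$ and $q_k^2\le LY_k$. The hypotheses of the lemma are (11) and (12).

- *Lower pairs.* Take $s=-r_k$ and the pairs $\mu(E_kS_k,-e_k^Tu_k)$, $\mu(E_{k+1}S_k,-e_{k+1}^Tu_k)$, $\mu(E_{k+1}S_{k+1},-e_{k+1}^Tu_{k+1})$. They satisfy $V\ge v^2$ because $\mu\|e_k\|^2\le E_k$. The hypotheses of the lemma are (13) and (14).

Since $u_1=-g_1/G_1$, both initial pairs have $V=v$, so $D_1=0$. Lemma 4 then gives $W_k=0$, and hence $t_kD_k\le M$, for all $k$ and for both sequences.

By (9), Algorithm 1 satisfies $X_k\le(1+M)^2L$ and $E_kT_k\le(1+M)^2/\mu$. Algorithm 2 satisfies $X_k\le25L$ and $E_kT_k\le16/\mu$. Moreover, (10) gives $E_k-E_{k+1}\ge(1-\sigma^2)G_k/X_k$. Lemma 5 now yields (16).

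For LMYCD1 and LMYCD2, $1-\psi_k^2\le3|r_k|$. Solving the resulting quadratic inequality in $N$ gives (17). □

As long as $E_{N+1}>\epsilon E_1$, we have $\Lambda<\log(1/\epsilon)$, so (17) is the iteration bound stated in the abstract. It depends only on the mean residual actually incurred. Neither method uses $\mu$, $L$, or restarts.

### 3.3. General Functions

Far from the minimizer, a nonquadratic function can make $D_k$ large. The contraction in Lemma 4 removes this excess later.

**Theorem 2.** *Suppose that a run of LMYCD1 or LMYCD2 satisfies (H2) and $\sum|r_k|=\infty$. Let $\bar r=\limsup\bar r_N\le\sigma$. Then*
$$\limsup_{k\to\infty}\frac{k}{\log(1/E_k)}\le\frac{C_0}{(1-\sigma^2)^2}\left(\sqrt\kappa+\bar r\kappa\right),$$
*where $C_0$ is an absolute constant.*

*Proof.* We consider only $k\ge k_0$, where $k_0$ is large. Constants in $O(\cdot)$ may depend on $f$ and the run, but not on $k$. Put $\omega_k=\|e_k\|$. The quantities $E_k$, $G_k$, and $\omega_k^2$ are comparable, and $E_k\ge\mu\omega_k^2/2$. Since $E_k$ decreases, $\omega_{k+1}=O(\omega_k)$. By Lemmas 1 and 2, $(1-\sigma)/2\le b_k\le2$.

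On the segment $[x_k,x_{k+1}]$, the Hessian is $A+O(\omega_k)$. Thus $h_kS_k$ is bounded above and away from zero, and

$$h_ka_k=1+r_k+O(\omega_k),\qquad E_k-E_{k+1}=h_k\big(1-r_k+O(\omega_k)\big). \tag{18}$$

*The lower pairs.* By (18), identity (13) holds with error $O(\omega_kh_kS_k)=O(\omega_k)$. The error in (14) is
$$(1-b_k^2r_k^2)\frac{E_{k+1}-e_{k+1}^Tg_{k+1}}{G_{k+1}}=O(\omega_k).$$
Use the lower pairs with $\mu/2$ in place of $\mu$. Lemmas 3 and 4 give

$$W_{k+1}\le\psi_kW_k+O\big(\omega_k/(1+D_k)\big). \tag{19}$$

Since $W_k=O(1+D_k)$, it follows that $W_{k+1}^2\le W_k^2+O(\omega_k)$. Put $\Omega_k=1+\sum_{k_0\le j<k}\omega_j$. Then (9) gives $E_kS_k=O(\Omega_k)$, and (18) gives $1/\Omega_k=O(\rho_k)$. Therefore
$$\log\frac{\Omega_{k+1}}{\Omega_k}\le\frac{\omega_k}{\Omega_k}=O(\omega_k\rho_k)=O\big(\sqrt{E_k}-\sqrt{E_{k+1}}\big).$$
Summing shows that $\Omega_k$ is bounded. Hence $\sum\omega_k<\infty$ and $G_kS_k=O(1)$.

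*The upper pairs.* Identity (12) uses only (5), so it remains exact. Identity (11) is exact if $g_{k+1}$ is replaced by $\tilde g=g_k+(1+r_k)Au_k/a_k$. By (18) and the Hessian estimate, $\|g_{k+1}-\tilde g\|=O(\omega_k/\|u_k\|)$. Also $\|\tilde g\|=O(1/\|u_k\|)$, because $G_kS_k=O(1)$. So (11) holds with error $O(\omega_k)$, and (19) holds for the upper pairs as well.

*Conclusion.* We have $\psi_k\le1/(1+|r_k|)$, so $\prod\psi_k=0$. Together with $\sum\omega_k<\infty$, inequality (19) gives $W_k\to0$ for both sequences. Hence $D_k\le6$ from some index on. By (9) and (18), eventually
$$X_k\le49L,\qquad E_kT_k\le175/\mu,\qquad E_k-E_{k+1}\ge\frac{1-\sigma^2}{2a_k}.$$
Apply Lemma 5 from that index on, solve for $N$ as in (17), and let $N\to\infty$. □

In particular, if $r_k\to0$ and $\sum|r_k|=\infty$, both methods attain the local order $\sqrt\kappa$ without restarts. For strongly convex $f$ with locally Lipschitz Hessian, the convergence required in (H2) follows from [6, Theorems 1 and 2], which assume $\sigma<1/2$ for LMYCD2.

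**Remark.** The condition $\sum|r_k|=\infty$ cannot be dropped, as a version of Powell's example [11] shows. Let $\delta\le1/2$, $0<\tau<1$, and $x_1=(-3,1/2)$. Modify $\|x\|^2/2$ smoothly in a small disk around $x_1$, keeping its value at $x_1$ and making $g_1=(-\tau,0)$. The step to $x_2=(0,1/2)$ satisfies (2) with $r_1=0$, and it gives $G_2S_2=1+1/(4\tau^2)$. Further exact steps preserve $G_kS_k$, and $\rho_k=1/(G_kS_k)$. The rate is therefore arbitrarily slow, although $\kappa=1$.

## 4. Worst-Case Results

In this section $f$ is quadratic and $0<\delta<\sigma\le1/3$. By (10), the first condition in (2) reads $r_k\le1-2\delta$. It follows from the second, so every residual in $[-\sigma,\sigma]$ is allowed.

For a given method, define the worst-case number of iterations per unit of logarithmic accuracy by
$$\mathcal N(\kappa,\sigma)=\sup\ \limsup_{k\to\infty}\frac{k}{\log(E_1/E_{k+1})}.$$
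The supremum is over all strictly convex quadratics with condition number at most $\kappa$ and all infinite runs that start with $d_1=-g_1$.

Our examples have $n=2$ and $A=\operatorname{diag}(\mu,L)$. Superscripts denote components. A *state* is a pair $(g,u)$ with $g^Tu=-1$, where $(g,u)$ is identified with $(\lambda g,u/\lambda)$ for $\lambda\ne0$. States form a cylinder $\mathcal C$ with coordinates
$$\theta=\arg g\in R/\pi Z,\qquad J=g\wedge u=g^{(1)}u^{(2)}-g^{(2)}u^{(1)} .$$
Initial states are exactly those with $J=0$. One iteration is the map $F_{r,b}$ given by
$$g'=g+(1+r)\frac{Au}{a},\qquad u'=bu-(1+br)\frac{g'}{\|g'\|^2},\qquad a=u^TAu.$$

For $0<|r|<1$ and $b>0$, this map is a diffeomorphism of $\mathcal C$. Indeed, $g'^Tu=r\neq0$, and the two formulas can be solved for $u$ and then $g$. Since $J'=b\,(J+(1+r)(Au\wedge u)/a)$, we also have

$$|J'-bJ|\le2b\kappa. \tag{20}$$

### 4.1. Sharpness of the Upper Bound

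We use a two-cycle similar to the zigzag of steepest descent [20]. The difficulty is to reach it from $d_1=-g_1$, and we do this by an area argument.

**Lemma 7.** *Let $\kappa\ge9$, $0<|r|\le1/12$, and $1/2\le b<1$. Let $\varrho\in(0,1)$ be the root of*

$$(1+\varrho)(1+b\varrho)=\kappa(1-\varrho)(1-b\varrho). \tag{21}$$

*There is a connected set $U\subset\mathcal C$, on which $J$ is unbounded above and below, such that every orbit of $F_{r,b}$ starting in $U$ satisfies $E_{k+1}/E_k\to\varrho^2$. Moreover,*

$$\frac1{2\log(1/\varrho)}\ge\frac{\sqrt\kappa+(1-b)\kappa}{24}. \tag{22}$$

*Proof.* Equation (21) gives $\varrho\ge1/2$ and $(1-\varrho)(1-b\varrho)\le4/\kappa$. Thus $1/(1-\varrho)\ge\max\{\sqrt\kappa/2,(1-b)\kappa/4\}$. Since $\log(1/\varrho)\le2(1-\varrho)$, inequality (22) follows.

*A fixed point.* Let $\mathcal R$ change the signs of $g^{(2)}$ and $u^{(2)}$. It commutes with $F_{r,b}$, preserves $E_{k+1}/E_k$, and sends $(\theta,J)$ to $(-\theta,-J)$. Put $\Gamma=\mathcal RF_{r,b}$.

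On the set $u^{(1)}u^{(2)}>0$, use the coordinates
$$m=-g^{(1)}u^{(1)},\qquad \xi=\log\frac{\mu(u^{(1)})^2}{L(u^{(2)})^2}.$$
Both are invariant under $\mathcal R$. With $\hat m=g'^{(1)}u^{(1)}$ and $\zeta=2\log|g'^{(1)}/g'^{(2)}|$, one iteration reads
$$\begin{aligned}\hat m&=\frac{1+r}{1+e^{-\xi}}-m,& \zeta&=2\log\left|\frac{\hat m}{r-\hat m}\right|-\xi-\log\kappa,\\ m'&=\frac{1+br}{1+e^{-\zeta}}-b\hat m,& \xi'&=2\log\left|\frac{m'}{1-m'}\right|-\zeta-\log\kappa.\end{aligned}$$

Let $m_1=(1-r/\varrho)/2$ and $m_2=(1+r/\varrho)/2$. Substitution, using (21), shows that
$$m=m_1,\qquad e^\xi=\frac{(1-\varrho)m_1}{(1+\varrho)m_2}$$
is a fixed point, with
$$\hat m=-\varrho m_1,\qquad r-\hat m=\varrho m_2,\qquad e^\zeta=\frac{(1-b\varrho)m_1}{(1+b\varrho)m_2}.$$
At this state, $F_{r,b}$ multiplies the components of $g$ by $\varrho,-\varrho$ and those of $u$ by $1/\varrho,-1/\varrho$. So it is a fixed point of $\Gamma$, and $E_{k+1}/E_k=\varrho^2$ there.

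*Stability.* After $m$ and $\hat m$ are divided by $m_1m_2$, the Jacobian at the fixed point is
$$\begin{pmatrix}-b&v\\-2b&2v-1\end{pmatrix}\begin{pmatrix}-1&w\\-\tau&\tau w-1\end{pmatrix},\qquad w=\frac{1-\varrho^2}{1+r},\quad v=\frac{1-b^2\varrho^2}{1+br},\quad\tau=-\frac{2r}{\varrho^2}.$$
Its determinant is $b$, and its trace is
$$1+b-2v-2bw-\tau(v+w-2vw)=(1+b)(1-2\chi),\qquad\chi=\frac{(1-b\varrho^2)(1-r^2/\varrho^2)}{(1+r)(1+br)}.$$
Our hypotheses give $(1+r)(1+br)\ge1-3b|r|\ge1-b\varrho^2$, so $0<\chi<1$. Both eigenvalues therefore lie inside the unit circle.

*The basin.* Let $U$ be the basin of attraction of this fixed point under $\Gamma$. It is the increasing union of the preimages of a small ellipse that $\Gamma$ maps into itself. Hence $U$ is open and connected, and $\Gamma(U)=U$.

On $\{g^Tu=-1\}$, we have $u^Tdg=J\,d\theta-d\log\|g\|$ and
$$u'^Tdg'=b\,u^Tdg-\frac{b(1+r)}2\,d\log a-(1+br)\,d\log\|g'\|.$$
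Exterior differentiation gives $dJ'\wedge d\theta'=b\,dJ\wedge d\theta$. Thus $\Gamma$ multiplies areas by $b<1$. Since $\Gamma(U)=U$, the area of $U$ is infinite, and $|J|$ is unbounded on $U$. By (20), $\Gamma$ sends large values of $J$ to large values of the opposite sign. So $J$ is unbounded in both directions on $U$. □

**Theorem 3.** *Let $\kappa\ge9$ and $\sigma\le1/3$. For both LMYCD1 and LMYCD2,*
$$\frac{\sqrt\kappa+\sigma\kappa}{96}\le\mathcal N(\kappa,\sigma)\le C_1(\sqrt\kappa+\sigma\kappa),$$
*where $C_1$ is an absolute constant. The lower bound is realized in two dimensions.*

*Proof.* The upper bound follows from (17). For the lower bound, let $r=\min\{\sigma,1/12\}\ge\sigma/4$.

For LMYCD1, take $r_k=r$ for all $k$. Then $b=b(r)$ lies in $[1/2,1-r]$. The set $U$ of Lemma 7 contains a state with $J=0$, which is an initial state. Now (22) gives the bound.

For LMYCD2, let $t^*=1/(1+r(1-r))$. Choose $r_1\in(0,r)$ with $r_1(1-r_1)=r(1-r)t^*$, and take $r_k=r$ for $k\ge2$. By (7), $t_k=t^*$ and $b_k=1-r$ for $k\ge2$. Let $U$ correspond to $b=1-r$. The set $F_{r_1,b_1}^{-1}(U)$ is connected, and by (20), $J$ takes both signs on it. So it contains an initial state, and (22) applies again. □

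### 4.2. Classification of the Multipliers

For a function $\varphi$ as in (4), define
$$\ell=\liminf_{r\to0}\frac{1-\varphi(r)}{|r|},\qquad\eta(\sigma)=\max_{|r|\le\sigma}(1-\varphi(r)).$$
If $\varphi$ is differentiable at 0, then $\ell=-|\varphi'(0)|\le0$. This covers DY and CD.

**Theorem 4.** *Suppose that $\ell\le0$. For every $\sigma\in(0,1/3]$ and every strictly convex quadratic with $\kappa>1$, Algorithm 1 has an infinite run with $E_{k+1}/E_k\to1$.*

*Proof.* By starting in an invariant plane, we may assume that $n=2$. By (6), there are a sign $s\in\{1,-1\}$ and residuals $r^{[j]}\to0$ of sign $s$ such that

$$\big(1-b(r^{[j]})\big)_+=o(|r^{[j]}|). \tag{23}$$

We combine these residuals with exact steps to drive $I=X-p$ to infinity. Primes denote values after one step. From (11) and (12),

$$I'-I=(b-1)\big((b+1)I+bq\big)+br(p'-bp). \tag{24}$$

In particular, exact steps conserve $I$.

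*Effect of one inexact step.* Let $\hat g=g+Au/a$ be the gradient after an exact step. Then $I=a\,\hat g^Tg$, so $\hat g\ne0$ whenever $I>0$. By (15), an exact step changes $p$ by
$$H=\frac{\hat g^TA\hat g}{\|\hat g\|^2}-\frac{\|Au\|^2}{a}.$$
Since $\hat g\perp u$, we can express $H$ through $z=(u^{(1)})^2/\|u\|^2$:
$$H=\mu(1-z)+Lz-\frac{\mu^2z+L^2(1-z)}{\mu z+L(1-z)}.$$
This increases strictly from $\mu-L$ to $L-\mu$ on $[0,1]$.

Consider a compact set of states on which $I\ge0$ and $\hat g\ne0$. As $r\to0$, uniformly on this set,
$$p'-bp\to H,\qquad (b+1)I+bq\to I+a\|\hat g\|^2>0.$$
By (23) and (24), a step with residual $r^{[j]}$ therefore satisfies, uniformly,

$$I'-I\ge|r^{[j]}|\,\big(sH-o(1)\big)\qquad(j\to\infty). \tag{25}$$

Choose an initial state with $0<z<1$ and $sH>0$. It has $I=0$ and $\hat g\ne0$. By (25), one step with a sufficiently small residual makes $I$ positive.

*Favorable states recur.* Fix $0<I_1<I_2$. The set $\mathcal K=\{I_1\le I\le I_2\}$ is compact, because $|p|\le\sqrt{LX}$ and $X\ge\mu(1+J^2)$. The exact step maps $\mathcal K$ continuously into itself. We claim that every exact orbit in $\mathcal K$ contains a state with $sH>0$.

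Suppose that some orbit does not. Along it, $p$ is monotone and bounded, so $H\to0$. A limit point of this orbit then starts an exact orbit in $\mathcal K$ on which $H=0$ at every step. On the new orbit $z$ is constant, so $g_2,g_3,g_4$ lie on at most two lines through the origin.

Consecutive gradients are not parallel, since $g_k^Tu_k=-1$ and $g_{k+1}^Tu_k=0$. Hence $g_4$ is parallel to $g_2$, and $g_2^Tu_3=0$. But (5) gives
$$g_2^Tu_3=-1-\frac{g_2^Tg_3}{G_3}=-1-\frac{I}{Y_2}<0.$$
This contradiction proves the claim.

*Construction of the run.* The supremum of $sH$ along an exact orbit is a positive, lower semicontinuous function of its starting state in $\mathcal K$. So there is $c>0$ such that every such orbit reaches a state with $sH\ge c$. Fix $j$ so large that $|r^{[j]}|\le\sigma$ and (25) gives a gain of at least $c|r^{[j]}|/2$ at those states. Use this residual there, and exact steps elsewhere. Then $I$ never decreases, and it exceeds $I_2$ after finitely many steps.

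Repeating this with larger and larger $I_2$ gives a run with $I_k\to\infty$, and hence $X_k\to\infty$. By (10), $\rho_k\le G_k/(X_kE_k)\le L/X_k\to0$. □

**Theorem 5.** *Consider Algorithm 1.*

*(i) If $\ell\le0$, then $\mathcal N(\kappa,\sigma)=\infty$ for all $\kappa>1$ and $\sigma\in(0,1/3]$.*

*(ii) If $\ell>0$, there are $\sigma_0>0$ and $C_\varphi$, depending only on $\varphi$, such that for $\sigma\le\sigma_0$ and $\kappa\ge9$,*
$$\frac{\sqrt\kappa+\eta(\sigma)\kappa}{48}\le\mathcal N(\kappa,\sigma)\le C_\varphi\big(\sqrt\kappa+\eta(\sigma)\kappa\big).$$

*Consequently, for small $\sigma$ and $\kappa\ge9$, every member of the family satisfies $\mathcal N\ge c_\varphi(\sqrt\kappa+\sigma\kappa)$ for some $c_\varphi>0$. The reverse inequality holds, with another constant, if and only if $1-\varphi(r)$ lies between two positive multiples of $|r|$ near $r=0$.*

*Proof.* Part (i) follows from Theorem 4.

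Let $\ell>0$. By (6) and continuity, there are $M>0$ and $\sigma_0\le1/12$ such that, for $|r|\le\sigma_0$,
$$0<\varphi(r)\le1,\qquad \frac12\le b(r)\le\frac M{M+|r|},\qquad\frac{1-\varphi(r)}2\le1-b(r)\le2(1-\varphi(r)).$$
The method is thus damped, and $1-\psi_k^2\le4\eta(\sigma)$. The upper bound follows from (16).

For the lower bound, choose $r\in[-\sigma,\sigma]$ with $1-\varphi(r)=\eta(\sigma)$. Then $r\neq0$ and $1-b(r)\ge\eta(\sigma)/2>0$. Use this residual at every step, start from a state of $U$ with $J=0$, and apply Lemma 7.

Finally, $\ell>0$ implies that $\eta(\sigma)$ is at least a positive multiple of $\sigma$ for small $\sigma$. Letting $\kappa\to\infty$ in (ii) shows that the reverse inequality holds exactly when, in addition, $\eta(\sigma)=O(\sigma)$. □

## 5. Conclusion

On strictly convex quadratics, the factor $1-|r_k|$ of Liu, Ma, and Yin gives the worst-case order $\sqrt\kappa+\sigma\kappa$ per digit under the strong Wolfe line search, for $\sigma\le1/3$ and $\kappa\ge9$. Within the family $\varphi(r_k)\beta^{\rm DY}$, damping proportional to $|r_k|$ is necessary and sufficient for this order at small tolerances. Damping of lower order can lose linear convergence, and damping of higher order requires a more accurate search. Near a nondegenerate minimizer with Lipschitz Hessian, the same factor restores the upper bound without restarts, provided the residuals are not summable.

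The lower bounds are asymptotic in the accuracy. The classification does not cover multipliers of $\beta^{\rm FR}$ in general, formulas involving $g_{k+1}^Tg_k$, or multipliers that depend on earlier residuals.
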